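# ON SMOOTHNESS OF TUKEY DEPTH CONTOURS OF LOG-CONCAVE SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a random vector in $\mathbb R^d$ with an even log-concave density, and let $\xi$ be an independent positive unimodal random variable. We prove that the Tukey depth regions of $U/\xi$ at all levels in $(0,1/2)$ are Dupin floating bodies. Their boundaries are smooth if $\xi$ has a continuous density and unbounded support. No moment condition is needed, and the convexity theorems of Busemann, of Meyer and Reisner, and of Berck are special or limiting cases. We then study densities $\rho(\|x\|)$, where the norm is arbitrary and $\rho$ decreases strictly while it is positive. In the plane their depth contours are always smooth. For $d\ge3$ they are smooth if $\rho$ is $C^1$ and $r^{d+2}|\rho'(r)|$ is unimodal, but not in general. Finally, every mixture of centred Gaussian distributions with condition numbers at most $2+\sqrt3$ has smooth contours, and this constant is sharp.

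*Key Words and Phrases:* Tukey depth, depth contours, floating body, log-concavity, scale mixture, localization.

## 1. INTRODUCTION

Much of the theory of the halfspace depth of Tukey (1975) rests on the following property of a distribution $P$, stated here for centrally symmetrical $P$:

**(S)** for every $p\in(0,1/2)$, the Tukey depth $p$-contour of $P$ is smooth.

For contiguous distributions, (S) implies that the depth determines $P$ (Kong and Zuo, 2010), which is false in general (Nagy, 2021). It also makes the optimal halfspace unique at each point of these contours, so that the sample depth is asymptotically Gaussian there (Massé, 2004; Gijbels and Nagy, 2016).

Gijbels and Nagy (2016) asked for natural classes of distributions, wider than the elliptical ones, in which (S) holds. They examined Gaussian mixtures, $L^p$ symmetrical densities and quasi-concave densities with homothetic level sets, and found counterexamples in each family.

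Positive answers are known from two sources. The first consists of distributions whose projections differ only in scale, such as symmetric stable laws of index greater than one (Chen and Tyler, 2004). The second is convex geometry, whose relevance to depth was pointed out by Nagy, Schütt and Werner (2019). A depth $p$-region is a *Dupin floating body* if each of its supporting hyperplanes cuts off mass exactly $p$. This is a non-strict form of smoothness. Meyer and Reisner (1991), and independently Ball, established it for uniform distributions on symmetric convex bodies. The result extends to symmetric log-concave measures, and Bobkov (2010) proved it for symmetric $s$-concave measures with $s>-1$. All these theorems require a concavity property of the distribution itself.

Such concavity is easily destroyed by a common random scale, which is the usual way of modelling heavy tails. Our main result shows that smoothness survives.

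**Theorem 1.** *Let $U$ have an even log-concave density on $\mathbb R^d$, $d\geq2$. Let $\xi>0$ be a unimodal random variable independent of $U$, and let $P$ be the distribution of $U/\xi$.*

*(i) For every $p\in(0,1/2)$, the depth $p$-region of $P$ is a Dupin floating body.*

*(ii) If $\xi$ has unbounded support and a density continuous on $(0,\infty)$, then $P$ satisfies (S).*

Unimodality of $\xi$ means that its distribution function is convex to the left of some point and concave to the right of it. A constant $\xi$ gives the theorem of Meyer and Reisner. If $\xi$ has a log-concave survival function, (i) can also be deduced from the extension by Ball (1988) of the theorem of Busemann (1949). Theorem 1 needs no such assumption. Part (ii) covers, for example, every log-normal, gamma or Weibull $\xi$. By (i) and Nagy et al. (2019, Section 8), no other distribution has the same depth as $P$.

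Section 2 turns (S) into an inequality, and Section 3 proves Theorem 1. Section 4 treats densities that are decreasing functions of a norm. There the plane turns out to differ from all higher dimensions, and we see that unimodality cannot be dropped from Theorem 1. Section 5 confirms a threshold for Gaussian mixtures suggested by the numerical work of Gijbels and Nagy. Section 6 contains concluding remarks.

## 2. SMOOTHNESS OF DEPTH CONTOURS

For $X\sim P$, the Tukey depth and its $p$-region are
$$D(x;P)=\inf_{u\ne0}\mathsf P\big(\langle u,X\rangle\ge\langle u,x\rangle\big),\qquad D_p=\{x: D(x;P)\ge p\}.$$
The $p$-contour is the boundary of the convex set $D_p$. It is *smooth* if it has a single supporting hyperplane at each point, in which case it is a $C^1$ hypersurface.

Every distribution considered below is a mixture of distributions with even log-concave densities. Hence

**(A)** for each $u\neq0$, the variable $\langle u,X\rangle$ has an even density that is non-increasing on $(0,\infty)$.

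We use the halfspace function in the form
$$G(u)=\mathsf P\big(\langle u,X\rangle\ge1\big),\qquad u\in\mathbb R^d .$$

**Lemma 1.** *Assume (A). If $G$ is quasi-convex, then $D_p$ is a Dupin floating body for every $p\in(0,1/2)$. Condition (S) holds if and only if*
$$G(u)<\max\{G(u-v),G(u+v)\}\quad\text{whenever } G(u)>0,\ v\ne0. \tag{1}$$

*Proof.* For $u\ne0$, let $Q_p(u)$ be the unique $t>0$ with $\mathsf P(\langle u,X\rangle\ge t)=p$, and put $Q_p(0)=0$. The function $Q_p$ is continuous, even and positively homogeneous. Therefore
$$B_p=\{G\le p\}=\{Q_p\le1\}$$
is a compact star-shaped set with interior $\{G<p\}$. The region $D_p$ equals $\{x:\langle u,x\rangle\le Q_p(u)\text{ for all }u\}$, which is the polar of $B_p$. If $B_p$ is convex, then $Q_p$ is the support function of $D_p$. This proves the first claim.

A convex body with the origin in its interior is smooth if and only if its polar is strictly convex. The polar of $D_p$ is the convex hull of $B_p$. If this hull is strictly convex, all its boundary points are extreme and so belong to $B_p$. The hull then equals $B_p$, because $B_p$ is star-shaped. Thus (S) says that every $B_p$ is strictly convex, which is (1). $\square$

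Under (A), inequality (1) is automatic when $u$ and $v$ are linearly dependent.

## 3. SCALE MIXTURES OF LOG-CONCAVE DISTRIBUTIONS

As in Busemann's theorem, symmetry is used only to pass to one half of the space. The resulting inequality is reduced to dimension one by the localization method of Lovász and Simonovits (1993). The main new step is the one-dimensional Lemma 2.

Until part (i) is considered, $\xi$ satisfies the assumptions of Theorem 1(ii). Its density $\omega$ is non-decreasing on $(0,t_0]$ and non-increasing on $[t_0,\infty)$, for some $t_0\ge0$. Also, $\{\omega>0\}=(t_*,\infty)$ for some $t_*\ge0$. Put
$$F(y)=\int_0^{|y|}\omega(t)\,dt,\qquad \mathbb H=\{(x,y)\in\mathbb R^2:x\ge0\}.$$
For a probability measure $\nu$ on $\mathbb H$, define
$$\Psi_\nu(s)=\int F(y+sx)\,d\nu,\qquad L(\nu)=\max\{\Psi_\nu(-1),\Psi_\nu(1)\}-\Psi_\nu(0).$$

### 3.1. The Inequality on a Needle

A *needle* is either a point mass, or a probability measure on a segment or half-line whose density is the exponential of an affine function.

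**Lemma 2.** *Every needle $\nu$ in $\mathbb H$ satisfies $L(\nu)\ge0$. The inequality is strict unless $xF(y)=0$ $\nu$-almost everywhere.*

*Proof.* Write $\Psi=\Psi_\nu$. It suffices to prove that
$$\Psi\text{ has a local maximum at }s\ \Longrightarrow\ xF(y+sx)=0\quad\nu\text{-a.e.} \tag{2}$$
Indeed, if $L(\nu)\le0$, then the maximum of $\Psi$ on $[-1,1]$ is attained at an interior point. On a needle, either $x=0$ a.e. or $x>0$ a.e. In the first case $\Psi$ is constant. In the second case, (2) shows that $\Psi$ vanishes on $[-1,1]$. Either way, $L(\nu)=0$ and $xF(y)=0$ a.e.

After a shear we may take $s=0$ in (2). Suppose that $0$ is a local maximum and that $\nu(xF(y)>0)>0$. If $y\ge0$ a.e., then $\Psi(s)>\Psi(0)$ for all $s>0$, because $F$ is strictly increasing on $[t_*,\infty)$. The case $y\le0$ a.e. is excluded in the same way.

The needle is therefore a graph $x(y)=k+by$ over an interval with endpoints $\alpha<0<\beta$, at most one of which is infinite. Here $k>0$, and the density of $y$ is $Ce^{ay}$. Reflecting $y$ and $s$ if necessary, we assume $b\ge0$. Put $h(y)=x(y)e^{ay}$. For small $s$, the substitution $w=y+sx(y)$ gives
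$$\Psi'(s)=\frac{C}{1+sb}\int_{\alpha+sx(\alpha)}^{\beta+sx(\beta)}F'(w)\,h\Big(\frac{w-sk}{1+sb}\Big)\,dw,$$
where an infinite limit stays infinite. The condition $\Psi'(0)=0$ reads
$$\int_0^\beta h(t)\,\omega(t)\,dt=\int_0^{-\alpha}h(-t)\,\omega(t)\,dt=:M. \tag{3}$$
Since $\Psi(0)>0$, we have $M>0$. Hence $\beta>t_*$ and $-\alpha>t_*$.

Differentiating once more gives
$$\Psi''(0)/C=\big[xhF'\big]_\alpha^\beta-\int_\alpha^\beta (xh)'F'\,dy .$$
Now $(xh)'=(2b+ak+aby)h$, and by (3) the constant $2b+ak$ contributes nothing to the integral. Consequently
$$\Psi''(0)/C=x(\beta)h(\beta)\omega(\beta)+x(\alpha)h(\alpha)\omega(-\alpha)-ab\,I, \tag{4}$$
where a term belonging to an infinite endpoint is zero, and
$$I=\int_\alpha^\beta|y|\,h(y)\,\omega(|y|)\,dy>0 .$$
We show that (4) is positive, contradicting the local maximum.

This is clear if $ab<0$. If $ab=0$, there is a finite endpoint at which $x\ge k$, and its term in (4) is positive.

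It remains to consider $a,b>0$. Rescaling $x$ and $s$, we take $b=1$. Then $\beta<\infty$, $\alpha\ge-k$ and $h(y)=(k+y)e^{ay}$. Since $h(t)>h(-t)$ for $t>0$, equation (3) forces $\beta<-\alpha\le k$. It is enough to prove
$$aI<(k+\beta)^2e^{a\beta}\omega(\beta). \tag{5}$$

*Case 1: $\beta\le t_0$.* Here $\omega\le\omega(\beta)$ on $(0,\beta]$, so $aM<(k+\beta)e^{a\beta}\omega(\beta)$. By (3), the positive half of the needle contributes at most $\beta M$ to $I$, and the negative half at most $kM$. This gives (5).

*Case 2: $\beta>t_0$.* Here $\omega\le\omega(\beta)$ on $[\beta,\infty)$. We have no such bound on $(0,\beta)$, so we use (3) to transfer that part of $I$ to the range $t>\beta$. Rewrite (3) as
$$\int_0^\beta\big(h(t)-h(-t)\big)\omega(t)\,dt=\int_\beta^{-\alpha}h(-t)\,\omega(t)\,dt. \tag{6}$$
For $0<t\le\beta$ we have $0\le h(-t)\le e^{-2at}h(t)$. Using $z\coth z\le1+z$, we get
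$$at\big(h(t)+h(-t)\big)\le at\coth(at)\big(h(t)-h(-t)\big)\le(1+a\beta)\big(h(t)-h(-t)\big).$$
Together with (6), this yields
$$aI\le\int_\beta^{-\alpha}(1+a\beta+at)\,h(-t)\,\omega(t)\,dt\le\omega(\beta)\int_0^k(1+2at)e^{-at}(k-t)\,dt .$$
Since $(1+2z)e^{-z}\le2e^{-1/2}$ for $z\ge0$, the right-hand side is at most $e^{-1/2}k^2\omega(\beta)$. Again (5) follows. $\square$

### 3.2. Localization

We use the following consequence of Fradelizi and Guédon (2004, Theorems 1 and 2).

> Let $\mu$ be a log-concave probability measure on a compact convex set. Let $f,g$ be continuous functions on this set with $\int f\,d\mu\ge0$. Then some needle $\nu$ in the set satisfies $\int f\,d\nu\ge0$ and $\int g\,d\nu\ge\int g\,d\mu$.

We also need the fact that a tight sequence of needles has a subsequence converging weakly to a needle. To see this, write each needle as the law of $z+\zeta w$ with $z,w\in\mathbb R^2$. Here $\zeta$ has mean one and a non-increasing log-affine density on an interval starting at $0$. The possible laws of $\zeta$ form a weakly compact one-parameter family of non-degenerate distributions, running from the uniform to the exponential. Tightness therefore bounds $z$ and $w$, and all the parameters converge along a subsequence.

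**Proposition 1.** *If $\mu$ is a log-concave probability measure on $\mathbb H$ with $\mu(xF(y)>0)>0$, then $L(\mu)>0$.*

*Proof.* Suppose that $L(\mu)\le0$. Put
$$\chi=\min\{x,1\}F(y),\qquad N=|x|+|y|,\qquad g_\pm=F(y\pm x)-F(y).$$
Then $L(\nu)=\max_\pm\int g_\pm\,d\nu$. Log-concave measures have a first moment, so there are $\varepsilon,c>0$ with $\int(\chi-\varepsilon N)\,d\mu>c$.

Fix $n\ge1$, and let $\mu_n$ be $\mu$ conditioned on a half-disc centred at the origin. This measure is log-concave, and for a large enough radius
$$\int(\chi-\varepsilon N)\,d\mu_n-nL(\mu_n)>c .$$
Assume that $L(\mu_n)=\int g_+\,d\mu_n$; the other case is symmetric. Apply localization with $f=g_+-g_-$ and $g=\chi-\varepsilon N-ng_+$. We obtain a needle $\nu_n$ in $\mathbb H$ with $L(\nu_n)=\int g_+\,d\nu_n$ and
$$\int(\chi-\varepsilon N)\,d\nu_n-nL(\nu_n)>c .$$
By Lemma 2, $L(\nu_n)\ge0$. As $\chi\le1$, it follows that
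$$\int\chi\,d\nu_n>c,\qquad\int N\,d\nu_n\le1/\varepsilon,\qquad 0\le L(\nu_n)\le1/n .$$
The sequence is tight, so a subsequence converges to a needle $\nu$ in $\mathbb H$. The functions $\chi$ and $g_\pm$ are bounded and continuous. Hence $\int\chi\,d\nu\ge c$ and $L(\nu)=0$, contrary to Lemma 2. $\square$

*Proof of Theorem 1.* For (ii), let $G(u)>0$ and $v\ne0$. Let $\mu$ be the law of $(\langle v,U\rangle,\langle u,U\rangle)$ given $\langle v,U\rangle\ge0$. This is a log-concave measure on $\mathbb H$. By the symmetry of $U$,
$$G(u+sv)=\tfrac12\,\mathsf E\,F(\langle u+sv,U\rangle)=\tfrac12\,\Psi_\mu(s).$$
Since $\mu(x=0)=0$ and $\Psi_\mu(0)>0$, Proposition 1 gives (1). Lemma 1 then gives (S).

For (i), let $\xi$ be any positive unimodal variable. Put $\xi_n=\xi+\Gamma/n$, where $\Gamma$ is an independent variable with density $te^{-t}$ on $(0,\infty)$. Convolution with a log-concave density preserves unimodality (Ibragimov, 1956), so $\xi_n$ satisfies the assumptions of (ii). The corresponding functions $G_n$ are quasi-convex and converge pointwise to $G$. Thus $G$ is quasi-convex, and Lemma 1 applies. $\square$

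**Remark.** The proof shows that each quantile function $Q_p$ of $U/\xi$ is a norm. Two classical theorems are limits of this statement.

- Take $\xi\equiv\varepsilon$ and let $\varepsilon\to0$. Then the reciprocal of the density of $\langle u,U\rangle$ at zero is a norm in $u$ (Busemann, 1949; Ball, 1988).
- Give $\xi$ a density proportional to $t^{q-1}$ on $[\varepsilon,1/\varepsilon]$ and let $\varepsilon\to0$. Then $(\mathsf E|\langle u,U\rangle|^q)^{1/q}$ is a norm for every $q>-1$, $q\ne0$. For convex bodies this is the theorem of Berck (2009).

## 4. NORM SYMMETRICAL DISTRIBUTIONS

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with unit ball $K$ of volume $|K|$. We consider probability densities
$$f(x)=\rho(\|x\|),\qquad \rho\text{ non-increasing on }(0,\infty)\text{ and strictly decreasing on }\{\rho>0\}. \tag{7}$$
The norm need not be smooth or strictly convex.

### 4.1. Arbitrary Dimension

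**Proposition 2.** *Suppose that $\rho$ in (7) is $C^1$ on $(0,\infty)$ and that $r\mapsto r^{d+2}|\rho'(r)|$ is unimodal, monotone functions included. Then (S) holds.*

*Proof.* We have $\rho(\|x\|)=\int_{\|x\|}^\infty|\rho'(r)|\,dr$. Hence $X$ is distributed as $RU$, where $U$ is uniform on $K$ and $R$ is independent with density $|K|r^d|\rho'(r)|$. The variable $\xi=1/R$ has the continuous unimodal density $|K|t^{-d-2}|\rho'(1/t)|$. Its support is unbounded, since $\rho$ decreases strictly near zero. Theorem 1(ii) applies. $\square$

For any $\beta>0$ and any norm, this covers the radial functions proportional to
$$e^{-r^\beta},\qquad(1+r^\beta)^{-\gamma}\ \ (\beta\gamma>d),\qquad(1-r^\beta)_+^\gamma\ \ (\gamma>1).$$
In each case $\log(r^{d+2}|\rho'(r)|)$ is concave in $\log r$. For $\beta<1$, none of these distributions is $s$-concave for any $s$, because $f^{-1/d}$ is not convex near the origin.

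### 4.2. The Plane

For $d=2$ the additional assumptions of Proposition 2 are unnecessary.

**Theorem 2.** *Every density of the form (7) on $\mathbb R^2$ satisfies (S).*

*Proof.* Let $u,v$ be linearly independent with $G(u)>0$. Define $z$ by $\langle u,z\rangle=1$ and $\langle v,z\rangle=0$. The sets $\{x:\langle u+sv,x\rangle\ge1\}$, $s\in\mathbb R$, are the closed halfplanes that have $z$ on their boundary and miss the origin.

Parametrize $\partial K$ by $e(\theta)$, where $e(0)=z/\|z\|$ and $\theta$ is twice the signed area swept by the radius. With $\Theta=|K|$ we have $e(\theta-\Theta)=-e(\theta)$. In the coordinates $z+\tau e(\theta)$, $\tau>0$, the area element is $\tau\,d\tau\,d\theta$. After a strictly monotone change of parameter from $s$ to $\theta\in(0,\Theta)$, the function $G(u+sv)$ therefore becomes
$$\mathcal G(\theta)=\int_{\theta-\Theta}^{\theta}M(\vartheta)\,d\vartheta,\qquad M(\vartheta)=\int_0^\infty\tau\,\rho\big(\|z+\tau e(\vartheta)\|\big)\,d\tau .$$
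The function $M$ is finite on $(-\Theta,\Theta)$.

The monotonicity lemma for normed planes (Martini, Swanepoel and Weiß, 2001, Proposition 31) states that, for fixed $\tau>0$, the norm $\|z+\tau e\|$ does not increase as $e$ moves along either half of $\partial K$ from $z/\|z\|$ to $-z/\|z\|$. Thus $M$ is non-decreasing on $[0,\Theta)$ and non-increasing on $(-\Theta,0]$. Since $\mathcal G'(\theta)=M(\theta)-M(\theta-\Theta)$ almost everywhere, $\mathcal G$ is convex.

Suppose that (1) fails. Then $\mathcal G$ is a positive constant on an open interval $J$, and both $M(\theta)$ and $M(\theta-\Theta)$ are constant on $J$. Their integrands are monotone in $\theta$. So for any two points of $J$, the functions $\tau\mapsto\rho(\|z+\tau e(\theta)\|)$ agree almost everywhere on $\mathbb R$. Let $r_*=\sup\{r:\rho(r)>0\}$. By (7) and the continuity of the norm,
$$\min\{\|z+\tau e(\theta)\|,\,r_*\}\ \text{ does not depend on }\theta\in J,\ \text{ for each }\tau\in\mathbb R. \tag{8}$$

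As $\mathcal G>0$ on $J$, each line $z+\mathbb Re(\theta)$, $\theta\in J$, contains points of norm less than $r_*$. By (8), all these lines support the same ball $r_0K$, where $0<r_0<r_*$. Only two supporting lines pass through an exterior point. Therefore $z$ is a corner of $r_0K$.

The subdifferential of the norm at $z$ is then a segment with linearly independent endpoints $\eta_+$ and $\eta_-$. With suitable labelling, the one-sided derivatives of $\tau\mapsto\|z+\tau e(\theta)\|$ at zero are $\langle\eta_\pm,e(\theta)\rangle$ for all $\theta\in J$. By (8), both are constant on $J$. Hence $e(\theta)$ is constant on $J$, a contradiction. $\square$

Theorem 2 explains the planar counterexamples of Gijbels and Nagy (2016, Propositions 3, 4 and 5). Each gives up one of its hypotheses: monotonicity of $\rho$, strictness of that monotonicity, and symmetry of $K$, respectively.

### 4.3. A Counterexample in Dimension Three

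Let $U$ be uniform on the polytope
$$K=\{(x,y,z):\ |x-y|\le2,\ \ |x+3y|\le6,\ \ |x-3y|+|z|\le7\}.$$
Its first two coordinates have a density proportional to $g(x,y)=7-|x-3y|$ on the parallelogram with vertices $\pm(0,2)$ and $\pm(3,1)$. The section of this parallelogram at height $y=t$ is $[t-2,t+2]$ for $|t|<1$, and $[t-2,6-3t]$ for $1<t<2$.

For a constant $c$, put $u=(0,1,0)$, $v=(1,-c,0)$ and
$$m_j(t)=\int(x-ct)^jg(x,t)\,dx,$$
where the integral is over the section. Let $t\in(0,2)\setminus\{1\}$. The function $s\mapsto\mathsf P(\langle u+sv,U\rangle\ge t)$ is smooth near zero. Up to a fixed positive factor, its first two derivatives at zero are $m_1(t)$ and $-m_2'(t)$.

First take $t_1=1/2$ and $c=0$. Direct integration gives
$$m_1(t_1)=\frac{91}6,\qquad m_2'(t_1)-2m_1(t_1)=2\int_{-3/2}^{5/2}x^2\operatorname{sgn}\big(x-\tfrac32\big)\,dx=\frac{11}3 .$$
Both quantities depend continuously on $c$.

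Next take $t_2=2-\varepsilon$ and $c=3\varepsilon/t_2$. The section is $[-\varepsilon,3\varepsilon]$, the factor $x-ct_2$ vanishes at its right endpoint, and $g=1+O(\varepsilon)$ on it. Therefore
$$m_1(t_2)=-8\varepsilon^2+O(\varepsilon^3),\qquad m_2'(t_2)=-16\varepsilon^2+O(\varepsilon^3).$$

With this value of $c$, let $\xi$ take the values $t_1,t_2$ with probabilities proportional to $1/|m_1(t_1)|$ and $1/|m_1(t_2)|$. For $X=U/\xi$, the first derivative of $G(u+sv)$ at $s=0$ vanishes. The second derivative is a positive multiple of
$$-\frac{m_2'(t_1)}{|m_1(t_1)|}-\frac{m_2'(t_2)}{|m_1(t_2)|}\ \longrightarrow\ -\Big(2+\frac{22}{91}\Big)+2<0\qquad(\varepsilon\to0).$$
For suitably small $\varepsilon$ and $s>0$ we thus have $G(u)>\max\{G(u-sv),G(u+sv)\}$. The same holds in $\mathbb R^d$ for the body $K\times[-1,1]^{d-3}$. In particular, Theorem 1(i) can fail when $\xi$ takes only two values.

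The density of $X$ is a non-increasing step function of a norm, and the strict inequality persists under small perturbations in total variation. We may therefore replace the unit ball by a symmetric, strictly convex $C^\infty$ body. We may also replace the step function by a positive, strictly decreasing $C^\infty$ function whose derivatives all vanish at zero. Lemma 1 now gives the following result.

**Proposition 3.** *For every $d\ge3$ there is a positive, $C^\infty$, strictly quasi-concave density of the form (7) on $\mathbb R^d$ that does not satisfy (S).*

## 5. MIXTURES OF GAUSSIAN DISTRIBUTIONS

Gijbels and Nagy (2016, Section 3) considered the equal mixture of two centred Gaussian distributions with covariance matrices $\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ and $\operatorname{diag}(\sigma_2^2,\sigma_1^2)$. They showed that (S) fails when the ratio of the variances exceeds $2+\sqrt3$. Their computations suggested that it may hold below this value. It does, in every dimension and for every mixing distribution.

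**Proposition 4.** *Let $X=\Sigma^{1/2}Z$, where $Z$ is standard Gaussian in $\mathbb R^d$ and $\Sigma$ is an independent random positive definite matrix. If $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le2+\sqrt3$ almost surely, then (S) holds.*

*Proof.* Fix $\Sigma$ and linearly independent $u,v$. Write $u_s=u+sv$ and $\sigma=(u_s^\top\Sigma u_s)^{1/2}$. With primes denoting derivatives in $s$, put
$$a=\frac{\sigma'}\sigma,\qquad b=\frac{\langle u_s,v\rangle}{|u_s|^2},\qquad w=v-bu_s .$$
Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. The conditional halfspace function $G_\Sigma(s)=1-\Phi(1/\sigma)$ satisfies
$$G_\Sigma''+4b\,G_\Sigma'=\frac{\phi(1/\sigma)}\sigma\Big[\frac{\sigma''}\sigma-2(a-b)^2+2b^2+\frac{a^2}{\sigma^2}\Big], \tag{9}$$
and
$$\frac{\sigma''}\sigma-2(a-b)^2=\frac{(u_s^\top\Sigma u_s)(w^\top\Sigma w)-3(u_s^\top\Sigma w)^2}{\sigma^4}. \tag{10}$$

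The vectors $w$ and $u_s$ are orthogonal. If $\kappa$ is the condition number of $\Sigma$, Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) gives
$$(u_s^\top\Sigma w)^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2(u_s^\top\Sigma u_s)(w^\top\Sigma w).$$
For $\kappa\le2+\sqrt3$ the constant is at most $1/3$, so (10) is non-negative. Since $b$ vanishes for only one $s$, expression (9) is positive except possibly at one point.

It follows that $G_\Sigma$ is a strictly convex function of $\theta=\int_0^s|u_r|^{-4}dr$. This parameter does not depend on $\Sigma$. Hence $G(u_s)=\mathsf E\,G_\Sigma(s)$ is strictly convex in $\theta$, and (1) follows. $\square$

The example of Gijbels and Nagy shows that the constant cannot be increased.

## 6. CONCLUSION

Smooth depth contours are found in a large nonparametric family. It contains every vector with an even log-concave density, divided by an independent positive variable with a continuous unimodal density and unbounded support. These distributions may have arbitrarily heavy tails and need not be $s$-concave for any $s$. They are determined by their depth, and their sample depth is asymptotically Gaussian at each point of depth in $(0,1/2)$.

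Our conditions are sufficient, and we do not characterize (S). Proposition 3 shows that for $d\ge3$ some restriction on a decreasing radial function is needed if all norms are to be covered. We do not know whether one is needed for the $L^p$ norms alone.
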